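\documentclass{article}
\usepackage{fullpage}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hC}{\widehat{C}}

\title{A Short Proof of Proportional Fairness in\\Semi-Centroid Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-centroid clustering with the dual metric loss, an agent pays its distance to the center of its cluster in one metric, plus its distance to the farthest member of its cluster in another. \citet{CSY26} prove that the $3$-core of this model is never empty, and that a clustering in the $(3+2\sqrt3)$-core can be found in polynomial time.

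We give a short, self-contained proof of both results. We build a cover of the agents by overlapping clusters, and let each agent pick its favorite among those containing it. The analysis then needs no case distinctions. The same proof lowers the polynomial-time factor from $3+2\sqrt3\approx 6.46$ to $2+\sqrt5\approx 4.24$, and a few more lines lower it to $2+\sqrt2\approx 3.41$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When the $n$ points to be divided into $k$ clusters are people, any $n/k$ of them have a reasonable claim to a cluster of their own. A clustering is in the \emph{core} if no such group can make all of its members better off by acting on this claim. The core may be empty, so one settles for the $\beta$-core, which only rules out groups whose members all gain by a factor of more than $\beta$.

What can be guaranteed depends on what the agents care about. In \emph{centroid clustering}~\citep{CFLM19}, they want a nearby center, and an agent can move to a better cluster at no cost to anyone else. In \emph{non-centroid clustering}~\citep{CMS24}, they want nearby companions, and one newcomer can spoil a cluster for everybody in it. \citet{CSY26} introduce \emph{semi-centroid clustering}, where agents want both, possibly with respect to two unrelated metrics. Their main result is that a constant approximation to the core survives in this generality. To prove it, they form a tentative partition, let agents switch clusters under a carefully designed rule, and track the effect of these switches on everyone's loss. We show that this bookkeeping can be avoided.

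\subsection{Our Results}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
\toprule
\textbf{Dual Metric Loss} & \citet{CSY26} & This paper\\
\midrule
Core, existence & $3$ & $3$\\
Core, polynomial time & $3+2\sqrt3$ & $2+\sqrt5$, refined to $2+\sqrt2$\\
FJR, polynomial time & $4$ & $2$\\
\bottomrule
\end{tabular}
\caption{Approximation factors for the core and for fully justified representation (FJR).}
\label{tab:results}
\end{table}

We reprove the two main theorems of \citet[Theorems 2 and 3]{CSY26}, the second with a better constant; see Table~\ref{tab:results}. The entire argument is in Section~\ref{sec:dual} and relies on no outside result.

Our starting point is that \emph{a cover is as good as a partition}. Losses can only fall when a cluster loses members. Hence, if clusters overlap and each agent stays only in its favorite one, then every agent is at least as well off as in \emph{each} cluster that contained it. We may therefore replace every greedily chosen cluster by its neighborhood, without regard to overlaps. A deviating coalition turns out to lie entirely inside one of these neighborhoods, and the triangle inequality shows that the greedy step should have preferred it.

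This removes most of the earlier proof. That proof defines eligibility sets, an explicit estimate of an agent's loss after a switch, and a test for whether to switch. It then uses four lemmas (Lemmas 2--5 there) to bound the losses of agents who stay and agents who move, and ends with three cases for the worst-off deviating agent. Here, the one-line inequality~\eqref{eq:cover} takes the place of the four lemmas, and the cases disappear. For polynomial running time, the earlier proof also builds an auxiliary metric for each center and invokes an approximation theorem of \citet{CMS24}. We only sort the agents by a sum of two distances.

Sections~\ref{sec:sharper} and~\ref{sec:fjr} record two by-products that the main proof does not need: the factor $2+\sqrt2$, and an improved guarantee for FJR.

\subsection{Related Work}

The closest work is that of \citet{CSY26}, and we know of no other proof of their theorems. Our algorithm is a simplification of theirs. Its first phase is the same, and we owe to them the idea of admitting outsiders who do bounded harm and letting agents choose by worst-case bounds on their losses. The last case of their analysis shows, in effect, that agents near a tentative cluster are eligible to join it; we make this nearness the definition. Our Lemma~\ref{lem:main} attains exactly the trade-off of their Lemma~1.

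Analyzing a coalition through its first captured member is standard for the Greedy Capture algorithm of \citet{CFLM19}, which reaches the $(1+\sqrt2)$-core in centroid clustering. \citet{CMS24} reach the $2$-core in non-centroid clustering with the maximum-distance loss. They also introduce most cohesive clusters, and our sorting subroutine extends their smallest-agent-ball subroutine. Selecting disjoint sets greedily and then enlarging them is the pattern of the classical Vitali covering lemma.

On the negative side, the $\beta$-core can be empty for every $\beta<2.1508$ in centroid clustering~\citep{CDO26}, and for every $\beta<2^{1/5}$ in non-centroid clustering~\citep{BDKP25}. Both settings are special cases of the one considered here.

\section{Preliminaries}\label{sec:prelims}

\subsection{Clustering Model}

We use the model of \citet{CSY26}. There is a set $\calN$ of $n$ agents, a finite nonempty set $\calM$ of feasible centers,\footnote{For Theorem~\ref{thm:exist}, finiteness serves only to ensure that most cohesive clusters (Definition~\ref{def:mcc}) exist, which the earlier proof also requires.} and a positive integer $k$. A \emph{cluster} is a pair $(C,x)$ with $C\subseteq\calN$ and $x\in\calM$. A \emph{clustering} $\calX$ consists of $k$ clusters such that each agent belongs to exactly one of them. Clusters may be empty and may share a center, so it suffices to specify at most $k$ clusters.

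\subsection{Loss Functions}

Let $d^m$ be a pseudometric on $\calN$ and $d^c$ a pseudometric on $\calN\cup\calM$. No relation between them is assumed. The \emph{dual metric loss} of an agent $i\in C$ and the \emph{cost} of a nonempty cluster $(C,x)$ are
\[
\ell_i(C,x)=\max_{h\in C}d^m(i,h)+d^c(i,x)
\qquad\text{and}\qquad
r(C,x)=\max_{i\in C}\ell_i(C,x).
\]
We write $\ell_i(\calX)$ for the loss of $i$ in the cluster of $\calX$ containing it.

\subsection{Proportional Fairness Guarantees}

\begin{definition}[The Core]
Let $\beta\ge1$. A coalition $S\subseteq\calN$ with $|S|\ge n/k$ \emph{$\beta$-deviates} from $\calX$ with center $y\in\calM$ if $\beta\cdot\ell_j(S,y)<\ell_j(\calX)$ for every $j\in S$. The \emph{$\beta$-core} is the set of clusterings from which no coalition $\beta$-deviates.
\end{definition}

\begin{definition}[Fully Justified Representation]
A clustering $\calX$ is \emph{$\beta$-FJR} if $\min_{j\in S}\ell_j(\calX)\le\beta\cdot r(S,y)$ for all $S\subseteq\calN$ with $|S|\ge n/k$ and all $y\in\calM$.
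\end{definition}

\section{The Core}\label{sec:core}

\subsection{Dual Metric Loss}\label{sec:dual}

We derive the following two theorems from one algorithm and one analysis.

\begin{theorem}\label{thm:exist}
Every instance with the dual metric loss has a nonempty $3$-core.
\end{theorem}

\begin{theorem}\label{thm:poly}
Under the dual metric loss, a polynomial-time algorithm finds a clustering in the $(2+\sqrt5)$-core, and hence in the $(3+2\sqrt3)$-core.
\end{theorem}

As in \citet{CMS24} and \citet{CSY26}, the algorithm repeatedly captures a large cluster of low cost.

\begin{definition}[$\alpha$-MCC]\label{def:mcc}
For a nonempty set $U\subseteq\calN$, let $s(U)=\min\{|U|,\lceil n/k\rceil\}$. A cluster $(C,x)$ is \emph{available} in $U$ if $C\subseteq U$ and $|C|\ge s(U)$. It is an \emph{$\alpha$-approximate most cohesive cluster} ($\alpha$-MCC) of $U$ if, in addition, $r(C,x)\le\alpha\cdot r(S,y)$ for every $(S,y)$ available in $U$.
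\end{definition}

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{Capture and Enlarge}\label{alg:main}
\KwIn{$\calN,\calM,d^m,d^c,k$, and parameters $\alpha\ge1$ and $\beta>1$}
\KwOut{Clustering $\calX$}
$U\gets\calN$, $t\gets0$\;
\tcp{Phase 1: Capture cheap clusters}
\While{$U\ne\emptyset$}{
  $t\gets t+1$\;
  $(\hC_t,x_t)\gets$ an $\alpha$-MCC of $U$\;
  $U\gets U\setminus\hC_t$\;
}
\tcp{Phase 2: Enlarge them and let the agents pick}
\ForEach{round $t$}{
  $\delta_t\gets r(\hC_t,x_t)/(\beta-1)$\;
  $B_t\gets\{j\in\calN: d^m(j,h)\le\delta_t\text{ for some }h\in\hC_t\}$\;
}
Each agent $j$ picks, among the $t$ with $j\in B_t$, one that minimizes $\ell_j(B_t,x_t)$\;
\Return{the clusters $(C_t,x_t)$, where $C_t$ is the set of agents who picked $t$}\;
\end{algorithm}

\paragraph{Algorithm description:} Every round of Algorithm~\ref{alg:main} before the last captures at least $n/k$ agents, so there are at most $k$ rounds. The neighborhoods $B_t\supseteq\hC_t$ cover $\calN$, so every agent has something to pick, and the output $\calX$ is a clustering. If agent $j$ picks $u$, then $\ell_j(\calX)\le\ell_j(B_u,x_u)$ because $C_u\subseteq B_u$. By the choice of $u$,
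\begin{equation}\label{eq:cover}
\ell_j(\calX)\le\ell_j(B_t,x_t)\qquad\text{for every round $t$ and every $j\in B_t$.}
\end{equation}

\begin{lemma}\label{lem:main}
If $(\beta-1)^2\ge\alpha(\beta+1)$, then the output of Algorithm~\ref{alg:main} is in the $\beta$-core.
\end{lemma}

\begin{proof}
Suppose that $S$ $\beta$-deviates with center $y$. Let $t$ be the first round that captures a member of $S$, and let $i\in S\cap\hC_t$. Every agent of $B_t$ is within $d^m$-distance $\delta_t$ of an agent of $\hC_t$, so
\[
\ell_i(B_t,x_t)\le r(\hC_t,x_t)+\delta_t=\beta\delta_t.
\]
Since $\beta\cdot\ell_i(S,y)<\ell_i(\calX)$, inequality~\eqref{eq:cover} gives
\begin{equation}\label{eq:first}
\ell_i(S,y)<\delta_t.
\end{equation}
In particular, all of $S$ lies within $d^m$-distance $\delta_t$ of $i$, and so $S\subseteq B_t$. For every $j\in S$, we may thus apply~\eqref{eq:cover}, followed by the triangle inequalities for $d^m$ and $d^c$:
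\begin{align*}
\beta\cdot\ell_j(S,y)<\ell_j(B_t,x_t)
&\le\ell_i(B_t,x_t)+d^m(j,i)+d^c(j,y)+d^c(i,y)\\
&\le\beta\delta_t+\ell_j(S,y)+d^c(i,y).
\end{align*}
Subtracting $\ell_j(S,y)$ and maximizing over $j$, we obtain
\begin{equation}\label{eq:all}
(\beta-1)\cdot r(S,y)<\beta\delta_t+d^c(i,y).
\end{equation}
By~\eqref{eq:first}, $d^c(i,y)<\delta_t$. Therefore
\[
\alpha\cdot r(S,y)<\frac{\alpha(\beta+1)}{\beta-1}\,\delta_t\le(\beta-1)\delta_t=r(\hC_t,x_t).
\]
But $(S,y)$ was available in round $t$, so $(\hC_t,x_t)$ was not an $\alpha$-MCC, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Capture an available cluster of minimum cost in each round, and apply Lemma~\ref{lem:main} with $\alpha=1$ and $\beta=3$.
\end{proof}

For Theorem~\ref{thm:poly}, it remains to carry out Phase~1 efficiently.

\begin{lemma}\label{lem:mcc}
A $2$-MCC of any nonempty $U\subseteq\calN$ can be found in polynomial time.
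\end{lemma}

\begin{proof}
For each $p\in U$ and $x\in\calM$, let $C_{p,x}$ consist of the $s(U)$ agents $j\in U$ with the smallest \emph{score} $d^m(j,p)+d^c(j,x)$, breaking ties arbitrarily. Return the cheapest of the clusters $(C_{p,x},x)$.

Let $(S,y)$ be available in $U$ and take any $p\in S$. With respect to $(p,y)$, every agent of $S$ has score at most $r(S,y)$. As $|S|\ge s(U)$, so does every agent of $C_{p,y}$. Hence, for all $j,h\in C_{p,y}$,
\begin{equation}\label{eq:score}
d^m(j,h)+d^c(j,y)\le\bigl(d^m(j,p)+d^c(j,y)\bigr)+d^m(h,p)\le2\,r(S,y).
\end{equation}
That is, $r(C_{p,y},y)\le2\,r(S,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Use Lemma~\ref{lem:mcc} in Phase~1, and apply Lemma~\ref{lem:main} with $\alpha=2$ and $\beta=2+\sqrt5$, for which $(\beta-1)^2=6+2\sqrt5=2(\beta+1)$. Phase~2 takes polynomially many arithmetic operations and comparisons. (On rational inputs, comparisons involving the square root can be decided exactly by squaring.)
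\end{proof}

\subsection{A Sharper Polynomial-Time Bound}\label{sec:sharper}

The factor $2$ in~\eqref{eq:score} comes from the term $d^m(h,p)$. By~\eqref{eq:first}, a deviating coalition has small $d^m$-radius, so it pays to guess this radius.

\begin{theorem}\label{thm:sharper}
Under the dual metric loss, a polynomial-time algorithm finds a clustering in the $(2+\sqrt2)$-core.
\end{theorem}

\begin{proof}
Let the subroutine of Lemma~\ref{lem:mcc} range over triples $(p,q,x)\in U\times U\times\calM$. For each triple, it takes the $s(U)$ agents of smallest score among those $j\in U$ with $d^m(j,p)\le d^m(q,p)$, and gives them the center $x$. Triples with fewer than $s(U)$ such agents are skipped; this does not happen when $q$ is farthest from $p$ in $U$. The cheapest cluster found is returned. Run Algorithm~\ref{alg:main} with this polynomial-time subroutine and $\beta=2+\sqrt2$.

Suppose that $S$ $\beta$-deviates with center $y$, and define $t$ and $i$ as in the proof of Lemma~\ref{lem:main}. Inequalities~\eqref{eq:first} and~\eqref{eq:all} still hold, as their derivation did not involve $\alpha$. Since $\beta/(\beta-1)=\sqrt2$ and $\beta-1\ge1$, the latter gives $r(S,y)<\sqrt2\,\delta_t+d^c(i,y)$.

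Let $q\in S$ maximize $d^m(q,i)$, and consider the triple $(i,q,y)$ in round $t$. All agents of $S$ pass the distance test and have score at most $r(S,y)$. Hence this triple yields a cluster whose members have score at most $r(S,y)$ and lie within $d^m$-distance $d^m(q,i)$ of $i$. By the first inequality in~\eqref{eq:score}, its cost is at most
\[
r(S,y)+d^m(q,i)<\sqrt2\,\delta_t+\ell_i(S,y)<(1+\sqrt2)\,\delta_t=r(\hC_t,x_t).
\]
This contradicts the choice of $(\hC_t,x_t)$ as the cheapest cluster found.
\end{proof}

\section{Fully Justified Representation}\label{sec:fjr}

\citet{CMS24} show that repeatedly capturing an $\alpha$-MCC yields $\alpha$-FJR, and \citet{CSY26} use this argument to obtain $4$-FJR efficiently for the dual metric loss. Lemma~\ref{lem:mcc} halves the factor. We include their argument, as it is brief.

\begin{theorem}\label{thm:fjr}
Under the dual metric loss, a polynomial-time algorithm finds a $2$-FJR clustering.
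\end{theorem}

\begin{proof}
Run Phase~1 with the subroutine of Lemma~\ref{lem:mcc}, and return the clusters $(\hC_t,x_t)$. Given $S$ with $|S|\ge n/k$ and $y\in\calM$, let $t$ be the first round that captures some $i\in S$. Then $(S,y)$ is available in round $t$, so the loss of $i$ is at most $r(\hC_t,x_t)\le2\,r(S,y)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Two gaps remain. The best core approximation that can always be guaranteed for the dual metric loss lies between $2.1508$ and $3$, and we do not know whether the factor $3$ is attainable in polynomial time. The passage from covers to partitions in~\eqref{eq:cover} needs only that no agent is hurt when others leave its cluster. It may therefore be useful for other losses with this property, though the average-distance loss of \citet{CMS24} is not among them.

\end{document}
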